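\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}[lemma]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Wf}{\mathsf{W}}
\newcommand{\NR}{\mathrm{NR}}
\newcommand{\oNR}{\overline{\mathrm{NR}}}
\newcommand{\Rg}{\mathrm{R}}
\newcommand{\oR}{\overline{\mathrm{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Nash Regret for Heterogeneous Agents:\\ The Price of Fairness in Nonstochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nash regret evaluates a bandit algorithm by the geometric mean of the values it delivers to $T$ agents, one per round. For statistically identical agents it decays at essentially the same rate as average regret, so fairness is nearly free. We show that this fails once each agent has her own utilities for the $k$ arms, and we determine the price. When an agent's value is the expected utility of the lottery offered to her, the minimax Nash regret against the best arm is $\Theta\big(\min\{1,(k\log k/T)^{1/3}\}\big)$. If values are also averaged over the algorithm's history, the rate changes by a factor $O((\log k)^{1/3})$ at most. An anytime algorithm attains the upper bound for arbitrary utilities in $[0,1]$. The lower bound holds even for i.i.d.\ agents who agree on the best arm.

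We also determine the minimax regret for every generalized-mean welfare, up to constants independent of $k$, $T$, and the exponent $p\le 1$. It is of order $T^{-1/2}$ for $p>0$, of order $T^{-1/3}$ for $p=0$, and bounded away from zero for $p<0$. Hence Nash social welfare is the most egalitarian generalized mean that can be learned. Finally, when agents can report their utility for a mixture of arms, the minimax Nash regret against the best mixture is $\widetilde\Theta\big((k^2/T)^{1/3}\big)$.
\end{abstract}

\section{Introduction}
A bandit algorithm that assigns treatments to a sequence of patients distributes welfare over a population. Barman, Khan, Maiti, and Sawarni \cite{BKMS} proposed to judge such an algorithm by its Nash social welfare (NSW), the geometric mean of the agents' expected rewards. They called the shortfall from the optimum \emph{Nash regret} and bounded it by $O(\sqrt{k\log T/T})$ for $k$ stochastic arms and $T$ rounds. This nearly matches the optimal average regret. They also asked about the generalized means, or $p$-means, which range from utilitarian welfare ($p=1$) through NSW ($p=0$) to egalitarian welfare ($p\to-\infty$). Regret $\widetilde O(T^{-1/2})$ is now known for every fixed $p$ \cite{SPR25,SDR26}. These results suggest that fairness does not slow down learning.

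In all of them, however, the agents are interchangeable. A drug has the same value $\mu_i$ for every patient, and time of arrival is the only source of inequality. The case for NSW rests mainly on agents who \emph{differ} \cite{Mou04}. If one patient does well under every drug and another does poorly under every drug, then NSW counts a doubling of either patient's utility equally. Average reward barely registers the second patient.

This work studies Nash regret for such populations. Each agent $t$ has a utility vector $u_t\in[0,1]^k$, and the vectors are arbitrary and unknown. The algorithm offers her a lottery over the arms and observes her utility for the arm drawn. This is the nonstochastic bandit model of Auer et al.\ \cite{ACFS}. Her value is her expected utility, and the benchmark is the NSW of the best arm in hindsight. In the canonical bandit model, this amounts to conditioning on the reward table and averaging only over the algorithm's draws. It complements the three formulations compared in \cite{BKMS}, which average over both, over the table only, or over neither.

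It is not evident that any algorithm has vanishing regret here. As observed in \cite{BKMS}, passing to logarithms produces unbounded losses. A single pull can have infinite loss. Moreover, a benchmark of constant size controls only the average loss of the best arm, whereas heavy-tailed bandit methods need a moment of order greater than one \cite{BCL13}.

\medskip\noindent
{\bf Our Results and Techniques.}
An agent's value can be assessed \emph{ex ante}, before the algorithm starts, as in \cite{BKMS}. It can also be assessed in the \emph{interim}, once her lottery is known, which is more demanding. We prove (Theorems~\ref{thm:upper} and~\ref{thm:lower}) that the minimax interim $p$-mean regret equals, up to universal constants,
\begin{equation}\label{eq:rate}
r_p(\Gamma)\coloneqq
\begin{cases}
\min\big\{1,\ \sqrt{k/(pT)},\ (k\Gamma/T)^{1/3}\big\} & \text{if } 0<p\le 1,\\[2pt]
\min\big\{1,\ (k\Gamma/T)^{1/3}\big\} & \text{if } p=0,\\[2pt]
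\min\big\{1,\ (k\Gamma/T)^{1/3}+|p|\ln k\big\} & \text{if } p<0,
\end{cases}
\end{equation}
with $\Gamma=\ln k$. The minimax ex ante regret lies between $\Omega(r_p(1))$ and $O(r_p(\ln k))$. Thus Nash regret does vanish for arbitrary populations, but polynomially more slowly than average regret. No $p$-mean with $p<0$ admits vanishing regret.

For NSW we also give an anytime algorithm with a multiplicative guarantee (Theorem~\ref{thm:anytime}). It secures a $1-o(1)$ fraction of the optimum $\OPT$ whenever $\ln(e/\OPT)=o\big(\sqrt{T/(k\ln k)}\big)$, and this range is optimal up to the factor $\sqrt{\ln k}$. Finally, we consider the stronger benchmark of the best lottery. It is unattainable when only single arms are observed. If agents report their utility for a mixture, the minimax regret is $\widetilde\Theta((k^2/T)^{1/3})$ (Theorem~\ref{thm:lottery}).

The upper bound has two ingredients. First, a tangent-line argument shows that losses can be truncated for all agents but the few who are very badly off. Each of those agents costs the logarithm of the inverse probability placed on the best arm. Second, our algorithm includes a \emph{ratchet}, which halves any update that takes an arm to a record low probability. The ratchet earns negative regret whenever the best arm has been neglected, and this pays for the badly-off agents. Its analysis is a short potential argument that holds on every sample path.

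In the lower bound, a fraction $1/m$ of the agents have log-utilities spread over a range of order $m$. One arm improves their utilities by a constant factor. Missing it costs order $1/m$, while finding it takes order $km^2$ such agents, and hence order $km^3$ rounds. These instances use exponentially small utilities, as does the counterexample to UCB in \cite{BKMS}. This is necessary: Remark~2 gives the exact rate when utilities are bounded below.

\medskip\noindent
{\bf Additional Related Work.}
Nash and $p$-mean regret have been studied for stochastic arms \cite{KJBT25,SPR25,SDR26}, for stochastic linear bandits \cite{SPB23,SPR26}, and along sample paths \cite{Gho26}. We know of no earlier guarantee for nonstochastic utilities that can approach zero. A different line of work lets each pull affect a fixed set of agents and adds up their NSW over rounds \cite{HMS21}. Zhang, Vuong, and Luo \cite{ZVL24} show that sublinear regret is impossible there with adversarial bandit feedback, and Claim~\ref{clm:imp} is in the same spirit. With full information, our two benchmarks are those of Bayesian model averaging and of universal portfolios \cite{Cov91}, and both admit Nash regret $O(k\log T/T)$. Saad and Blanchard \cite{SB23} study mixtures with limited feedback under bounded losses.

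Our algorithm builds on INF with Tsallis entropy \cite{AB09,ZS21}. Special treatment of low-probability arms is a known route to small-loss bounds \cite{AAGO06,BS20}, and Zhang \cite{Zha26} recently attained the optimal such bound with an explicit algorithm. Negative regret terms governed by an arm's smallest probability appear in \cite{ALNS17} and, for Tsallis entropy, in \cite{FGMZ20}. The ratchet is a version of that idea, and Lemma~\ref{lem:ratchet} provides both kinds of guarantee at once. Hiding a gap under noise common to all arms is a technique of Gerchinovitz and Lattimore \cite{GL16}. Theorem~\ref{thm:lottery} uses barrier-based exploration \cite{AHR08} and higher-order gradient estimates \cite{PT90}.

\section{Notation and Preliminaries}
There are $k\ge2$ arms and $T\ge1$ agents. A \emph{profile} $u=(u_1,\dots,u_T)$, with $u_t\in[0,1]^k$, is fixed in advance. In round $t$ the algorithm selects a lottery $x_t$ in the simplex $\Delta_k$ as a function of the past pulls and observations.\footnote{Any private randomness can be integrated out without changing the law of the pulls.} It draws $I_t\sim x_t$ and observes $u_t(I_t)$. Agent $t$ has interim value $v_t\coloneqq\ip{x_t}{u_t}$ and ex ante value $\E[v_t]$.

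For $p\le1$ and $a\in[0,1]^T$, let $\Wf_p(a)\coloneqq(\frac1T\sum_ta_t^p)^{1/p}$, with $\Wf_0(a)\coloneqq(\prod_ta_t)^{1/T}$. For $p\le 0$ the welfare is zero if some $a_t=0$. Write $\OPT\coloneqq\max_i\Wf_p(u_1(i),\dots,u_T(i))$. The ex ante and interim regrets are
\[
\Rg^p_T\coloneqq\OPT-\Wf_p(\E[v_1],\dots,\E[v_T]),
\qquad
\oR^p_T\coloneqq\OPT-\E\big[\Wf_p(v_1,\dots,v_T)\big].
\]
Since $\Wf_p$ is concave, $\Rg^p_T\le\oR^p_T$. For $p=0$ we call them Nash regrets and write $\NR_T$ and $\oNR_T$. Throughout, $\kappa\coloneqq\ln(ek)$ and $q\coloneqq\max\{-p,0\}$, and all hidden constants are universal.

We convert utilities to losses with the convex, decreasing function
\[
\varphi(a)\coloneqq\int_a^1s^{p-1}\,ds,
\]
which equals $(1-a^p)/p$ for $p\ne0$ and $\ln(1/a)$ for $p=0$. Note that $\varphi(\Wf_p(a))=\frac1T\sum_t\varphi(a_t)$. For scalars $a\in[0,1]$ with $\varphi(a)<\infty$ and $b\in(0,1]$, the definition gives
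\begin{equation}\label{eq:phi}
a^p\le1+q\,\varphi(a),\qquad
\varphi(ab)=\varphi(a)+a^p\varphi(b),\qquad
1-b\le \varphi(b)\le b^{-q}\ln(1/b).
\end{equation}
The loss of arm $i$ for agent $t$ is $\ell_t(i)\coloneqq\varphi(u_t(i))\in[0,\infty]$.

\section{The Ratchet Algorithm}\label{sec:alg}
Algorithm~\ref{alg:ratchet} keeps a score $w_i>0$ for each arm and pulls the arm with probability $1/(kw_i^2)$. It also keeps the record $\rho_i$, which starts at $1$ and never falls below the score between rounds. Observed losses are truncated at a level $B$ and push the score of the pulled arm up. If the score passes its record, the two are averaged.

\begin{algorithm}[ht]
\caption{Ratchet}\label{alg:ratchet}
\textbf{Input:} Number of arms $k$, exponent $p$, truncation level $B>0$, and $0<\eta\le\varepsilon\le 1/16$.
\begin{algorithmic}[1]
\STATE Set $w_i=\rho_i=1$ for all $i\in[k]$.
\FOR{$t=1,2,\dots$}
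\STATE Set $x_t(i)=1/(kw_i^2)$. Call arm $i$ \emph{active} if $w_i\le1/\varepsilon$.
\STATE Pull $I=I_t\sim x_t$. Set $y_t=\min\{\ell_t(I),B\}$ if $I$ is active, and $y_t=0$ otherwise.
\STATE \emph{Push:} $w_I\gets w_I+\eta\,(y_t/B)\,w_I^2$.
\STATE \emph{Ratchet:} if $w_I>\rho_I$, replace both $w_I$ and $\rho_I$ by their average.
\STATE \emph{Shift:} subtract from all scores the number $d_t\in[0,\min_iw_i)$ that restores $\sum_iw_i^{-2}=k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We have $w_i\le\rho_i$ at the start of each round. Hence the push and the ratchet together never lower a score, and $d_t$ is well defined. The main result of this section is the following guarantee, stated in terms of the rate (\ref{eq:rate}).

\begin{theorem}\label{thm:upper}
For every $p\le1$, $k$, and $T$, Algorithm~\ref{alg:ratchet} can be tuned so that $\oR^p_T=O(r_p(\ln k))$ on every profile. In particular,
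\[
\NR_T\le\oNR_T=O\left(\Big(\frac{k\log k}{T}\Big)^{1/3}\right).
\]
\end{theorem}

\subsection{Regret Analysis}
The analysis has three steps.
\begin{itemize}
\item Lemma~\ref{lem:ratchet} bounds the regret for truncated losses, with a negative term proportional to the record.
\item Lemma~\ref{lem:trunc} shows that truncated losses control an agent's value unless that value is very small.
\item Lemma~\ref{lem:round} bounds the remaining error by the logarithm of the record.
\end{itemize}

\begin{lemma}\label{lem:ratchet}
Fix an arm $i$ and a sample path of $n$ rounds. Let $\rho$ be the final value of $\rho_i$, and let $\widehat C\coloneqq\sum_{t\le n}y_t\one\{I_t=i\}/x_t(i)$. Then $1\le\rho\le2/\varepsilon$, we have $x_t(i)\ge1/(k\rho^2)$ for all $t\le n$, and
\[
\frac1{1+\eta}\sum_{t\le n}y_t\ \le\ \widehat C+\frac{kB}{\eta}\,(6-\rho).
\]
\end{lemma}
\begin{proof}
Only scores of at most $1/\varepsilon$ are pushed, and a push at most doubles them because $\eta\le\varepsilon$. So no score or record exceeds $2/\varepsilon$. Records never decrease and they dominate the scores between rounds. This gives the first two assertions.

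Let $f(w)\coloneqq\frac1{\eta w}-\ln w$, which is convex and decreasing, and consider the potential $\Phi\coloneqq\sum_j\big(f(w_j)+f(\rho_j)\big)$.

A push replaces $w$ by $w(1+a)$, where $s=y_t/B\in[0,1]$ and $a=\eta sw$. It lowers $\Phi$ by
\[
\frac{s}{1+a}+\ln(1+a)\ \ge\ \frac{s+a}{1+a}\ \ge\ s.
\]
The ratchet does not raise $\Phi$, by convexity. Convexity also bounds the increase caused by the shift in terms of the new scores: it is at most
\[
d_t\sum_j\Big(\frac1{\eta w_j^2}+\frac1{w_j}\Big)\le d_t\,\frac k\eta\,(1+\eta).
\]
Here we used $\sum_jw_j^{-2}=k$ and the Cauchy--Schwarz inequality. Over the whole run, $\Phi$ falls by at most $2k\big(f(1)-f(2/\varepsilon)\big)\le2k\big(1/\eta+\ln(2/\varepsilon)\big)\le4k/\eta$. Therefore,
\begin{equation}\label{eq:potential}
\sum_{t\le n}y_t\le\frac{kB}\eta\Big(4+(1+\eta)\sum_{t\le n}d_t\Big).
\end{equation}

Now follow the sum $w_i+\rho_i$, which starts at $2$. A push of arm $i$ adds $\frac{\eta}{kB}\cdot\frac{y_t}{x_t(i)}$ to it, the ratchet preserves it, and a shift subtracts $d_t$. Its final value is at least $\rho$. Hence $\sum_td_t\le2-\rho+\frac\eta{kB}\widehat C$. Substituting into (\ref{eq:potential}) proves the lemma.
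\end{proof}

\begin{lemma}\label{lem:trunc}
Let $H>0$ satisfy $qH\le1$. For every $x\in\Delta_k$ and $u\in[0,1]^k$,
\[
\min\{\varphi(\ip xu),\,H\}\le\sum_jx(j)\min\{\varphi(u(j)),\,H+2\}.
\]
\end{lemma}
\begin{proof}
Let $h$ be the left-hand side, and choose $a\in[\ip xu,1]$ with $\varphi(a)=h$. If $a=0$, then $u$ vanishes on the support of $x$ and both sides equal $h$. Otherwise, consider the tangent $\tau(s)\coloneqq h+a^{p-1}(a-s)$. Convexity gives $\tau\le\varphi$. Also, by (\ref{eq:phi}), for $s\ge0$ we have $\tau(s)\le h+a^p\le H+1+qH\le H+2$. So the right-hand side is at least $\sum_jx(j)\tau(u(j))=\tau(\ip xu)\ge\tau(a)=h$.
\end{proof}

Define
\[
c_t(i)\coloneqq\min\{\ell_t(i),B\},\qquad
z_t\coloneqq\sum_{j\text{ active}}x_t(j)\,c_t(j),\qquad
\widetilde v_t\coloneqq\min\Big\{1,\frac{v_t}{1-\varepsilon^2}\Big\}.
\]
Given the past, $y_t$ has mean $z_t$, and $y_t\one\{I_t=i\}/x_t(i)$ has mean at most $c_t(i)$. The inactive arms have total probability at most $\varepsilon^2$. Hence the lottery $x_t$, conditioned on the active arms, has value at most $\widetilde v_t$ and mean truncated loss at most $z_t/(1-\varepsilon^2)\le(1+\varepsilon)z_t$. When $B=H+2$ and $qH\le1$, Lemma~\ref{lem:trunc} applied to this conditional lottery gives
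\begin{equation}\label{eq:light}
\min\{\varphi(\widetilde v_t),H\}\le(1+\varepsilon)z_t.
\end{equation}

\begin{lemma}\label{lem:round}
Let $H=\kappa/\varepsilon$ and $B=H+2$, and suppose that $qH\le1$. Fix an arm $i$ with final record $\rho$. In every round with $\ell_t(i)<\infty$,
\begin{equation}\label{eq:round}
\varphi(\widetilde v_t)-\ell_t(i)\le(1+\varepsilon)z_t-c_t(i)+\varepsilon\,\ell_t(i)\,(4+8\ln\rho).
\end{equation}
\end{lemma}
\begin{proof}
Write $\ell=\ell_t(i)$ and $D=\varphi(x_t(i))$. Lemma~\ref{lem:ratchet} and $\varepsilon\le1/16$ give
\[
\ln\frac1{x_t(i)}\le\ln k+2\ln\rho\le\big(\varepsilon+2\varepsilon\ln(2/\varepsilon)\big)H\le H/2.
\]
Thus $x_t(i)^{-q}\le e^{1/2}\le2$, and (\ref{eq:phi}) yields $D\le2\ln k+4\ln\rho\le H$.

Since $\widetilde v_t\ge x_t(i)u_t(i)$, (\ref{eq:phi}) also gives $\varphi(\widetilde v_t)\le\ell+D+q\ell D$. Next,
\[
(\ell+D-H)_+\le(\ell-H)_++\ell D/H.
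\]
This is immediate for $\ell\ge H$, and for $\ell<H$ it follows from $(H-\ell)(H-D)\ge0$. As $q\le1/H$, we obtain $(\varphi(\widetilde v_t)-H)_+\le(\ell-H)_++2\ell D/H$. Adding (\ref{eq:light}) gives
\[
\varphi(\widetilde v_t)-\ell\le(1+\varepsilon)z_t-\min\{\ell,H\}+2\ell D/H.
\]
To finish, note that $c_t(i)\le\min\{\ell,H\}+2\ell/H$ and that $2(1+D)/H\le\varepsilon(4+8\ln\rho)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Consider two tunings, the second of which is available only for $p>0$:
\[
\text{(a)}\quad\varepsilon=\Big(\frac{2k\kappa}T\Big)^{1/3}+q\kappa,\quad B=\frac\kappa\varepsilon+2;
\qquad\qquad
\text{(b)}\quad\varepsilon=\sqrt{\frac k{pT}},\quad B=\frac1p.
\]
Use the one with smaller $\varepsilon$. Regret is at most $1$, so it suffices to prove $\oR^p_T\le257\varepsilon$. If $\varepsilon>1/16$, any parameters achieve this. Assume therefore that $\varepsilon\le1/16$, which implies $p\ge-1/16$. Set $\eta\coloneqq kB/(\varepsilon T)$. Both tunings satisfy $kB\le\varepsilon^2T$, so $\eta\le\varepsilon$.

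We may assume $\OPT>0$. Let $i$ be an optimal arm and let $\lambda\coloneqq\varphi(\OPT)$, so that $\sum_t\ell_t(i)=\lambda T<\infty$. Under tuning (a), inequality (\ref{eq:round}) holds by Lemma~\ref{lem:round}. Under tuning (b), no loss exceeds $B$. Then $c_t=\ell_t$, and Jensen's inequality gives $\varphi(\widetilde v_t)\le(1+\varepsilon)z_t$, so (\ref{eq:round}) holds again.

Let $C\coloneqq\sum_tc_t(i)\le\lambda T$. We take expectations in Lemma~\ref{lem:ratchet} and use $kB/\eta=\varepsilon T$:
\[
(1+\varepsilon)\,\E\sum_tz_t\le(1+\varepsilon)^2\big(C+\varepsilon T(6-\E\rho)\big)\le C+\varepsilon T\,(7+3\lambda-\E\rho).
\]
Write $\widetilde W\coloneqq\Wf_p(\widetilde v_1,\dots,\widetilde v_T)$. Averaging (\ref{eq:round}) over the rounds now gives
\[
\E[\varphi(\widetilde W)]-\varphi(\OPT)\le\varepsilon\,\E\big[7+7\lambda+8\lambda\ln\rho-\rho\big]\le16\,\varepsilon\,(1+\lambda)^2,
\]
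where we used $8\lambda\ln\rho-\rho\le8\lambda\sqrt\rho-\rho\le16\lambda^2$. Since $\varphi$ lies above its tangent at $\OPT$,
\[
\OPT-\E[\widetilde W]\le16\,\varepsilon\cdot\OPT^{1-p}(1+\lambda)^2.
\]
If $p\ge1/2$, then $\lambda\le2$. If $-1/16\le p<1/2$, then $\lambda\le\int_{\OPT}^1s^{-5/4}ds=4\,\OPT^{-1/4}-4$ and $\OPT^{1-p}\le\OPT^{1/2}$. In both cases $\OPT^{1-p}(1+\lambda)^2\le16$. Finally, $v_t\ge(1-\varepsilon^2)\widetilde v_t$ for all $t$, so $\Wf_p(v_1,\dots,v_T)\ge\widetilde W-\varepsilon^2$. Hence $\oR^p_T\le257\varepsilon$. \qed

\paragraph{Remark 1.} The term $-\rho$ supplied by the ratchet absorbs $8\lambda\ln\rho$. Using only $\rho\le2/\varepsilon$ would leave a logarithm of $T$ in the bound.

\section{Lower Bounds for Nash and $p$-Mean Regret}\label{sec:lower}
This section shows that every term of (\ref{eq:rate}) is necessary.

\begin{theorem}\label{thm:lower}
For every $p\le1$, $k$, $T$, and every algorithm, some profile has $\oR^p_T=\Omega(r_p(\ln k))$, and some profile has $\Rg^p_T=\Omega(r_p(1))$.
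\end{theorem}

\subsection{Two Hard Populations}
In the first population, the agents are i.i.d.\ and one arm is best for all of them.

\begin{lemma}\label{lem:iid}
Let $|p|\le1$, let $m\in[1,T]$ satisfy $|p|m\le1$, and put $\delta\coloneqq\frac12\min\{1,\sqrt{km/T}\}$. Fix an algorithm.
\begin{itemize}
\item[(i)] If $\delta m\le\ln k$, then some profile has $\oR^p_T\ge\delta/10^5$.
\item[(ii)] If $\delta m\le1$, then some profile has $\Rg^p_T\ge\delta/10^5$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $\alpha\coloneqq1/m$ and $M\coloneqq m/100$. Let $\psi(s)\coloneqq s-\delta s(1-s)$, an increasing bijection of $[0,1]$. Draw an arm $J$ uniformly at random. Independently, each agent is \emph{needy} with probability $\alpha$, and otherwise has utility $1$ for all arms. A needy agent $t$ draws $U_t$ uniformly from $[0,1]$ and has
\[
u_t(J)=e^{-M\psi(U_t)},\qquad u_t(i)=e^{-MU_t}\quad(i\ne J).
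\]
Her gap is $g_t\coloneqq\ln(u_t(J)/u_t(i))=\delta MU_t(1-U_t)$. Set $g_t\coloneqq0$ for the other agents. Then $g_t\le\delta M/4$ and $\E[g_t]=\alpha\delta M/6$. We bound the expected regret over this random profile. To treat both parts together, define
\begin{align*}
\text{in part (i):}&\quad a_t\coloneqq v_t, &&\zeta_t\coloneqq\one\{x_t(J)\le k^{-1/2}\};\\
\text{in part (ii):}&\quad a_t\coloneqq\E[v_t\mid J,u], &&\zeta_t\coloneqq\prob\{I_t\ne J\mid J,u\}.
\end{align*}
In both parts $\zeta_t$ is independent of $g_t$.

\smallskip\noindent\emph{Step 1: the best arm stays hidden.}
Let $P_j$ be the law of the history given $J=j$. Let $P_0$ be its law when needy agents have utility $e^{-MU_t}$ for all arms. The observations under $P_0$ and $P_j$ differ in law only at arm $j$, where the KL divergence is
\[
\alpha\int_0^1\psi'\ln\psi'\le\alpha\int_0^1\psi'(\psi'-1)=\alpha\delta^2/3.
\]
By the chain rule, $\mathrm{KL}(P_0\|P_j)$ is at most $\alpha\delta^2/3$ times the expected number of pulls of $j$ under $P_0$. Since $\alpha\delta^2T\le k/4$, Pinsker's and Jensen's inequalities give
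\[
\frac1k\sum_j\mathrm{TV}(P_0,P_j)\le\sqrt{\frac{\alpha\delta^2T}{6k}}\le\frac14.
\]
Let $F_j$ be the fraction of rounds with $x_t(j)\le k^{-1/2}$ in part (i), and with $I_t\ne j$ in part (ii). Fewer than $\sqrt k$ arms, and hence at most $k/2$, can have probability above $k^{-1/2}$. So in both parts $\frac1k\sum_jF_j\ge\frac12$ on every history. It follows that
\begin{equation}\label{eq:hidden}
\frac1T\sum_t\E[\zeta_t]=\frac1k\sum_j\E_{P_j}[F_j]\ge\frac14.
\end{equation}

\smallskip\noindent\emph{Step 2: missing it is costly.} We claim that
\begin{equation}\label{eq:costly}
a_t\le u_t(J)\,e^{-g_t\zeta_t/8}.
\end{equation}
In part (ii) we have $g_t\le1$, so $a_t/u_t(J)=1-\zeta_t(1-e^{-g_t})\le1-\zeta_tg_t/2$, which suffices.

In part (i) only the case $\zeta_t=1$ needs proof. Put $\theta=k^{-1/2}$ and $\chi(g)=\ln(\theta+(1-\theta)e^{-g})$, so that $\ln(a_t/u_t(J))\le\chi(g_t)$. The function $\chi$ is convex and $\chi(0)=0$. Since $\theta^{3/4}\le2^{-3/8}<4/5$,
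\[
\chi(\ln k)=\ln\big(\theta(1+\theta-\theta^2)\big)\le\ln(5\theta/4)\le\tfrac14\ln\theta=-\tfrac18\ln k.
\]
Hence $\chi(g)\le-g/8$ on $[0,\ln k]$, an interval that contains $g_t$. This proves (\ref{eq:costly}).

\smallskip\noindent\emph{Step 3: from losses to regret.}
Let $W\coloneqq\Wf_p(a_1,\dots,a_T)$ and $X\coloneqq\frac1{16}\sum_tg_t\zeta_t$, and let $N$ be the number of needy agents. All utilities lie in $[e^{-M},1]$, and on this interval $\frac12\le s^p\le2$. Together with (\ref{eq:costly}), this gives
\[
\varphi(W)-\varphi(\OPT)\ge X/T,\qquad\varphi(W)\le2MN/T.
\]
We use the tangent to $\varphi$ at $W$, along with $W^{1-p}\ge W^2\ge2W-1\ge1-2\varphi(W)$, to obtain
\[
\OPT-W\ge W^{1-p}\,\frac XT\ge\Big(1-\frac{4MN}T\Big)\frac XT.
\]
By (\ref{eq:hidden}), $\E[X]\ge\alpha\delta MT/384$. Also, $X\le\delta MN/64$, and $\E[N^2]\le2(\alpha T)^2$ because $\alpha T\ge1$. Since $\alpha M=1/100$,
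\[
\E[\OPT-W]\ge\frac{\alpha\delta M}{384}\,(1-48\alpha M)\ge\frac\delta{10^5}.
\]
The left-hand side is the average of the relevant regret over profiles, so some profile attains the bound.
\end{proof}

For negative exponents, one badly-off agent suffices.

\begin{lemma}\label{lem:single}
If $p=-q<0$, then for every algorithm some profile has
\[
\Rg^p_T\ge\big(1-k^{-q/(1+q)}\big)/e=\Omega(\min\{1,q\ln k\}).
\]
\end{lemma}
\begin{proof}
Choose $j$ with $x_1(j)\le1/k$. The first agent has utility $(1+qT)^{-1/q}$ for arm $j$ and $0$ for the other arms. All later agents have utility $1$ for every arm. Then $\OPT=(1+q)^{-1/q}\ge1/e$. The algorithm's welfare $W$ satisfies
\[
W^{-q}\ge\frac{k^q(1+qT)+T-1}T\ge1+qk^q\ge(1+q)\,k^{q^2/(1+q)},
\]
by the weighted AM-GM inequality. Thus $W\le k^{-q/(1+q)}\,\OPT$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $\Gamma=\ln k$ for interim regret and $\Gamma=1$ for ex ante regret. For $p<-1$, Lemma~\ref{lem:single} gives a constant lower bound. For $|p|\le1$, apply Lemma~\ref{lem:iid} with
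\[
m=\min\Big\{T,\ \frac1{|p|},\ \max\big\{1,(T\Gamma^2/k)^{1/3}\big\}\Big\},
\]
where $1/0=\infty$. If $m=1$, then $\delta m\le1/2\le\Gamma$. Otherwise $\delta m\le\sqrt{km^3/T}\le\Gamma$. So the lemma applies, and the regret is at least a constant times
\[
\min\Big\{1,\ \sqrt{k/(|p|T)},\ (k\Gamma/T)^{1/3}\Big\}.
\]
This settles $p\ge0$. For $p<0$, combine it with Lemma~\ref{lem:single}. The middle term can then be dropped, because it is smaller than the third only if $|p|\Gamma>(k\Gamma/T)^{1/3}$, and in that case Lemma~\ref{lem:single} alone gives the claimed bound. \qed

\paragraph{Remark 2.} Suppose that all utilities are known to be at least $e^{-B}$, for some $B\ge1$. Then the minimax interim Nash regret is
\[
\Theta\Big(\min\big\{1,\ \sqrt{kB/T},\ (k\ln k/T)^{1/3}\big\}\Big).
\]
For the upper bound, use tuning (b) with this $B$ and $\varepsilon=\sqrt{kB/T}$. For the lower bound, replace $1/|p|$ by $B$ in the choice of $m$. So the cost of small utilities grows like $\sqrt B$ until it saturates at the cube-root rate.

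\section{Anytime and Lottery Guarantees for Nash Regret}
This section strengthens the Nash guarantee in two directions. Throughout, $p=0$.

\subsection{Anytime Algorithm}
We use a doubling scheme driven by observed losses as well as by time. In epoch $h=0,1,\dots$, restart Algorithm~\ref{alg:ratchet} with $\eta=\varepsilon=2^{-h-4}$, $H=\kappa/\varepsilon$, and $B=H+2$. End the epoch as soon as the sum of $1+y_t$ over its rounds reaches $\Lambda_h\coloneqq k\kappa/\varepsilon^3$.

\begin{theorem}\label{thm:anytime}
At every round $T\ge k\ln k$, and on every profile with $\OPT>0$, the anytime algorithm satisfies
\[
\E\Big[\Big(\prod_{t=1}^Tv_t\Big)^{1/T}\Big]\ge\OPT\cdot\exp\left(-O\left(\Big(\frac{k\ln k}T\Big)^{1/3}\ln^{2/3}\frac e\OPT\right)\right).
\]
Consequently, $\oNR_T=O((k\log k/T)^{1/3})$ at every round $T$.
\end{theorem}
\begin{proof}
Let $i$ be an optimal arm and let $L\coloneqq\sum_t\ell_t(i)=T\ln(1/\OPT)$. With the parameters of the current epoch, every round satisfies
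\begin{equation}\label{eq:anyround}
\ln\frac{u_t(i)}{v_t}\le z_t-c_t(i)+\varepsilon(1+z_t)+\frac{2z_t}H\Big(2+\ln\frac1{x_t(i)}\Big).
\end{equation}
Indeed, if $\varphi(\widetilde v_t)\le H$, then (\ref{eq:light}) gives $\ln(1/v_t)\le(1+\varepsilon)z_t+\varepsilon$, and we use $\ell_t(i)\ge c_t(i)$. Otherwise (\ref{eq:light}) gives $(1+\varepsilon)z_t\ge H\ge c_t(i)-2$, and so $2z_t/H\ge1$. The right-hand side is then at least $\ln(1/x_t(i))$, which bounds the left-hand side.

Let $Y_h$, $\widehat C_h$, and $\rho^{(h)}$ be the values of $\sum_ty_t$, $\widehat C$, and $\rho$ for epoch $h$, cut off at round $T$. Put $S_h\coloneqq\varepsilon\Lambda_h=(k\kappa)^{1/3}\Lambda_h^{2/3}$. Within the epoch, $\sum_t(1+y_t)\le\Lambda_h+B+1\le2\Lambda_h$, and $S_h\le kB/\eta\le2S_h$. Lemma~\ref{lem:ratchet} therefore gives
\begin{equation}\label{eq:epoch}
Y_h-\widehat C_h\le(14-\rho^{(h)})\,S_h.
\end{equation}

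The coefficients in (\ref{eq:anyround}) are determined before round $t$. So the inequality remains true in expectation if we replace $z_t$ by $y_t$ and $c_t(i)$ by $y_t\one\{I_t=i\}/x_t(i)$. After this replacement, the right-hand sides in epoch $h$ sum to at most
\[
(14-\rho^{(h)})S_h+2S_h+\frac{4S_h}\kappa\big(2+\ln k+2\ln\rho^{(h)}\big)\le\big(24+8\ln\rho^{(h)}-\rho^{(h)}\big)S_h\le33S_h.
\]
Let $h^*$ be the epoch containing round $T$, and put $S\coloneqq\E\sum_{h\le h^*}S_h$. We have shown that $\E\sum_t\ln(u_t(i)/v_t)\le33S$.

It remains to bound $S$. Let $Q\coloneqq\E[\Lambda_{h^*}]$, which is finite. The $S_h$ grow by a factor of $4$, so Jensen's inequality gives $S\le2(k\kappa)^{1/3}Q^{2/3}$. Every epoch before $h^*$ reached its threshold, so $\Lambda_{h^*}\le\Lambda_0+8(T+\sum_hY_h)$. By (\ref{eq:epoch}), $\E\sum_hY_h\le L+13S$. Thus
\[
Q\le4096\,k\kappa+8(T+L)+208\,(k\kappa)^{1/3}Q^{2/3}.
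\]
This forces $Q=O(k\kappa+T+L)=O(T+L)$, and hence $S=O\big((k\kappa)^{1/3}(T+L)^{2/3}\big)$. Dividing by $T$ and applying Jensen's inequality to the exponential proves the first assertion. The second follows from $1-e^{-s}\le s$ and $\OPT\ln(e/\OPT)\le1$; it is trivial if $T<k\ln k$ or $\OPT=0$.
\end{proof}

\paragraph{Remark 3.} The range of $\OPT$ in which the ratio tends to $1$ is nearly optimal. For $T\ge k$, take $\alpha=1$, $\delta=\frac12\sqrt{k/T}$, and $M=1/\delta$ in the construction of Lemma~\ref{lem:iid}(ii). Steps 1 and 2 still apply and give $\E\ln(\OPT/W)\ge1/192$, while $\OPT\ge e^{-2\sqrt{T/k}}$.

\subsection{Competing with the Best Lottery}\label{sec:lottery}
When agents disagree, a lottery can have higher NSW than any single arm. Define
\[
\OPT^\Delta\coloneqq\max_{x\in\Delta_k}\Big(\prod_t\ip x{u_t}\Big)^{1/T},\qquad
\NR^\Delta_T\coloneqq\OPT^\Delta-\Big(\prod_t\E\ip{x_t}{u_t}\Big)^{1/T}.
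\]
This benchmark depends on how utilities are correlated across arms, which single pulls do not reveal.

\begin{claim}\label{clm:imp}
Let $k=3$. If only $u_t(I_t)$ is observed, then every algorithm has $\NR^\Delta_T\ge\frac12-\frac{\sqrt2}3>0$ on some profile.
\end{claim}
\begin{proof}
Draw an arm $J$ uniformly and independent fair bits $b_t$. Set $u_t(J)=b_t$, and $u_t(i)=1-b_t$ for $i\ne J$. A lottery with weight $1/2$ on $J$ gives every agent value $1/2$. The observations are independent fair bits whatever $J$ is. Hence $\pi_t\coloneqq\prob\{I_t=J\mid J,u\}$ has mean $1/3$, and it is independent of $b_t$. The logarithm of agent $t$'s ex ante value therefore has mean $\frac12\E\ln(\pi_t(1-\pi_t))\le\frac12\ln\frac29$, by concavity. So on some profile the welfare is at most $\sqrt2/3$.
\end{proof}

Suppose instead that the arms are divisible, as with shares of a resource. The algorithm picks $x_t\in\Delta_k$, possibly at random, and observes only the number $\ip{x_t}{u_t}$. We call this \emph{value feedback}. The following theorem is proved in Appendix~\ref{app:lottery}.

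\begin{theorem}\label{thm:lottery}
There is a universal constant $C_0$ such that, for $T\ge C_0k^2$, the minimax value of $\NR^\Delta_T$ under value feedback is
\[
O\left(\Big(\frac{k^2\log^4T}T\Big)^{1/3}\right)\qquad\text{and}\qquad\Omega\left(\Big(\frac{k^2}{T\log^4k}\Big)^{1/3}\right).
\]
\end{theorem}

\section{Conclusion and Future Work}
For heterogeneous agents, the choice of welfare function determines how fast one can learn. Every fixed $p>0$ allows the utilitarian rate $T^{-1/2}$, no $p<0$ allows vanishing regret, and Nash social welfare lies on the boundary with rate $T^{-1/3}$.

Two logarithmic gaps remain: the factor $(\log k)^{1/3}$ for ex ante regret, and the factors in Theorem~\ref{thm:lottery}. It would also be interesting to find the exact rate against a class of personalized policies, and to learn how many arms must be observed per agent in order to compete with the best lottery.

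\begin{thebibliography}{ACBFS02}\small
\bibitem[AAGO06]{AAGO06} C. Allenberg, P. Auer, L. Gy\"orfi, and G. Ottucs\'ak. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. In \emph{ALT}, 2006.
\bibitem[AB09]{AB09} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In \emph{COLT}, 2009.
\bibitem[ACBFS02]{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.
\bibitem[AHR08]{AHR08} J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In \emph{COLT}, 2008.
\bibitem[ALNS17]{ALNS17} A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In \emph{COLT}, 2017.
\bibitem[BCL13]{BCL13} S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59(11), 2013.
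\bibitem[BKMS22]{BKMS} S. Barman, A. Khan, A. Maiti, and A. Sawarni. Fairness and welfare quantification for regret in multi-armed bandits. arXiv:2205.13930, 2022. Also in \emph{AAAI}, 2023.
\bibitem[BS20]{BS20} S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. In \emph{ALT}, 2020.
\bibitem[Cov91]{Cov91} T. M. Cover. Universal portfolios. \emph{Mathematical Finance}, 1(1), 1991.
\bibitem[FGMZ20]{FGMZ20} D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In \emph{NeurIPS}, 2020.
\bibitem[Gho26]{Gho26} A. Ghosh. Nash social welfare for multi armed bandits: Trajectory-wise expected and high probability regret. arXiv:2610.07737, 2026.
\bibitem[GL16]{GL16} S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In \emph{NeurIPS}, 2016.
\bibitem[HMS21]{HMS21} S. Hossain, E. Micha, and N. Shah. Fair algorithms for multi-agent multi-armed bandits. In \emph{NeurIPS}, 2021.
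\bibitem[KJBT25]{KJBT25} A. Krishna, P. G. John, A. Barik, and V. Y. F. Tan. $p$-mean regret for stochastic bandits. In \emph{AAAI}, 2025.
\bibitem[Mou04]{Mou04} H. Moulin. \emph{Fair Division and Collective Welfare}. MIT Press, 2004.
\bibitem[PT90]{PT90} B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems of Information Transmission}, 26(2), 1990.
\bibitem[Rie14]{Rie14} M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome. \emph{Jahresbericht der DMV}, 23, 1914.
\bibitem[SB23]{SB23} E. M. Saad and G. Blanchard. Constant regret for sequence prediction with limited advice. In \emph{ALT}, 2023.
\bibitem[SDR26]{SDR26} D. Sarkar, S. Dutta, and S. Ray Chowdhury. Price of fairness in bandits: A tight minimax characterization. arXiv:2607.13402, 2026.
\bibitem[SPB23]{SPB23} A. Sawarni, S. Pal, and S. Barman. Nash regret guarantees for linear bandits. In \emph{NeurIPS}, 2023.
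\bibitem[SPR25]{SPR25} D. Sarkar, N. Pandey, and S. Ray Chowdhury. Revisiting social welfare in bandits: UCB is (nearly) all you need. arXiv:2510.21312, 2025.
\bibitem[SPR26]{SPR26} D. Sarkar, N. Pandey, and S. Ray Chowdhury. Improved algorithms for Nash welfare in linear bandits. arXiv:2601.22969, 2026.
\bibitem[Zha26]{Zha26} M. Zhang. Achieving minimax-optimal first-order and best-of-both-worlds regret simultaneously in multi-armed bandits. arXiv:2610.39457, 2026.
\bibitem[ZS21]{ZS21} J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22, 2021.
\bibitem[ZVL24]{ZVL24} M. Zhang, R. Deo-Campo Vuong, and H. Luo. No-regret learning for fair multi-agent social welfare optimization. In \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:lottery}}\label{app:lottery}

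\subsection{Upper Bound in Theorem~\ref{thm:lottery}}
Set
\[
m=\lceil3\log_2T\rceil,\quad\varepsilon=\Big(\frac{k^2m^4}T\Big)^{1/3},\quad B=\frac m\varepsilon,\quad\gamma=\frac1{kT},\quad\eta=\frac\varepsilon{32m^2kB}.
\]
We show that $\NR^\Delta_T\le87\varepsilon$, and may assume $\varepsilon\le1$. Note that $\gamma\ge T^{-2}$ and $\varepsilon T\ge1$.

\paragraph{A derivative from one sample.}
Riesz's interpolation formula \cite{Rie14} states that every trigonometric polynomial $Q$ of degree at most $m$ satisfies
\[
Q'(0)=\sum_{j=1}^{2m}(-1)^{j+1}\nu_j\,Q(\theta_j),\qquad\theta_j=\frac{(2j-1)\pi}{2m},\quad\nu_j=\frac1{4m\sin^2(\theta_j/2)},
\]
where $\sum_j\nu_j=m$. Let $(s,\omega)$ equal $(\sin\theta_j,(-1)^{j+1})$ with probability $\nu_j/m$. Then $m\,\E[\omega P(s)]=P'(0)$ for every polynomial $P$ of degree at most $m$. In particular $\E[\omega]=0$. For $|a|\le1/2$, Taylor expansion gives
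\begin{equation}\label{eq:riesz}
\big|m\,\E[\omega\ln(1+as)]-a\big|\le m\sum_{n>m}\frac{2^{-n}}n\le2^{-m}\le T^{-3}.
\end{equation}

\paragraph{The algorithm.}
Let $\widetilde u_t(i)\coloneqq(1-e^{-B})u_t(i)+e^{-B}$. The algorithm keeps a center $\pi_t$ in $K\coloneqq\{x\in\Delta_k:\min_ix(i)\ge\gamma\}$, starting from the uniform lottery. In round $t$ it draws $(s,\omega)$ as above and an independent uniform $\xi\in\{\pm1\}^k$. It plays
\[
x_t(i)=\pi_t(i)\Big(1+\frac s4\big(\xi(i)-\ip{\pi_t}\xi\big)\Big).
\]
This vector lies in $\Delta_k$ and has conditional mean $\pi_t$. From the feedback, the algorithm computes
\[
y_t=-\ln\ip{x_t}{\widetilde u_t}\in[0,B],\qquad\widehat g_t(i)=\frac{4m\,\omega\,y_t\,\xi(i)}{\pi_t(i)}.
\]
The next center $\pi_{t+1}$ minimizes $\eta\ip x{\widehat g_t}+D(x,\pi_t)$ over $x\in K$, where $D$ is the Bregman divergence of $-\sum_i\ln x(i)$.

\paragraph{Regret for the modified utilities.}
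Assume $\OPT^\Delta>0$ and let $x^*$ attain it. Put $x'\coloneqq(1-1/T)x^*+\gamma\one\in K$. Optimality of $\pi_{t+1}$ gives
\[
\eta\ip{\pi_t-x'}{\widehat g_t}\le D(x',\pi_t)-D(x',\pi_{t+1})+\big[\eta\ip{\pi_t-\pi_{t+1}}{\widehat g_t}-D(\pi_{t+1},\pi_t)\big].
\]
Put $b_i=\eta\pi_t(i)\widehat g_t(i)$, so that $|b_i|=4m\eta y_t\le1/2$. Coordinate $i$ contributes at most
\[
\sup_{r>0}\big(b_i(1-r)-r+1+\ln r\big)=b_i-\ln(1+b_i)\le b_i^2
\]
to the bracket. Since $D(x',\pi_1)\le k\ln T\le km$ and $y_t^2\le By_t$,
\begin{equation}\label{eq:omd}
\sum_t\ip{\pi_t-x'}{\widehat g_t}\le\frac{km}\eta+16\eta m^2kB\sum_ty_t=32\varepsilon T+\frac\varepsilon2\sum_ty_t.
\end{equation}

Write $z_t=-\ln\ip{\pi_t}{\widetilde u_t}$, $\widetilde\ell_t=-\ln\ip{x^*}{\widetilde u_t}$, and $\ell_t=-\ln\ip{x^*}{u_t}\ge\widetilde\ell_t$. Define the probability vector $\beta(i)=\pi_t(i)\widetilde u_t(i)/\ip{\pi_t}{\widetilde u_t}$. Then
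\[
y_t=z_t-\ln(1+as),\qquad a=\tfrac14\ip{\beta-\pi_t}\xi\in[-\tfrac12,\tfrac12].
\]
In particular $y_t\le z_t+1$. Given the past, $4\,\E[a\,\xi(i)]=\beta(i)-\pi_t(i)$. So by (\ref{eq:riesz}), the conditional mean of $\widehat g_t(i)$ is within $4T^{-3}/\gamma\le4/T$ of $1-\widetilde u_t(i)/\ip{\pi_t}{\widetilde u_t}$. Using $r-1\ge\ln r$ and $\ln(1-1/T)\ge-2/T$, we get
\[
\E\ip{\pi_t-x'}{\widehat g_t}\ge\E\Big[\frac{\ip{x'}{\widetilde u_t}}{\ip{\pi_t}{\widetilde u_t}}\Big]-1-\frac8T\ge\E[z_t]-\widetilde\ell_t-\frac{10}T.
\]
Together with (\ref{eq:omd}), this yields $(1-\varepsilon/2)\,\E\sum_tz_t\le\sum_t\widetilde\ell_t+43\varepsilon T$. With $L\coloneqq\sum_t\ell_t$, it follows that
\begin{equation}\label{eq:modified}
\E\sum_t(z_t-\widetilde\ell_t)\le\varepsilon L+86\varepsilon T.
\end{equation}

\paragraph{Returning to the true utilities.}
Let $v_t\coloneqq\ip{\pi_t}{u_t}$. Since $\pi_t\ge\gamma x^*$ coordinatewise, $v_t\ge T^{-2}e^{-\ell_t}$. We bound the error
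\[
\mathrm{err}_t\coloneqq\big(\ln(1/v_t)-\ell_t\big)-(z_t-\widetilde\ell_t).
\]
Passing from $u_t$ to $\widetilde u_t$ moves the ratio of the values of $x^*$ and $\pi_t$ toward $1$ without crossing it. Hence $\mathrm{err}_t\le\big(\ln(1/v_t)-\ell_t\big)_+\le2\ln T\le m$ in every round. If $\ell_t\le B/4$, then $B\ge m\ge4\ln T$ gives the better bound
\[
\mathrm{err}_t\le\ln\frac{\ip{\pi_t}{\widetilde u_t}}{v_t}\le\frac{e^{-B}}{v_t}\le T^2e^{-3B/4}\le\frac1T.
\]
At most $4L/B$ rounds have $\ell_t>B/4$, so $\sum_t\mathrm{err}_t\le1+4\varepsilon L$. Put $\lambda=L/T=\ln(1/\OPT^\Delta)$. By (\ref{eq:modified}) and Jensen's inequality,
\[
\frac1T\sum_t\ln\E[v_t]\ge-\lambda-\varepsilon(87+5\lambda).
\]
Since $\E\ip{x_t}{u_t}=\E[v_t]$, we conclude that $\NR^\Delta_T\le e^{-\lambda}\varepsilon(87+5\lambda)\le87\varepsilon$. \qed

\subsection{Lower Bound in Theorem~\ref{thm:lottery}}
Let $d=\lfloor k/2\rfloor$, and label $2d$ of the arms as $(j,\pm1)$ for $j\in[d]$. Set
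\[
n=\Big\lfloor\min\Big\{\frac T{200\kappa},\ \Big(\frac{dT}{19200\,\kappa^2}\Big)^{2/3}\Big\}\Big\rfloor,\qquad M=\frac T{200n}.
\]
For $T\ge C_0k^2$ with $C_0$ large enough, $n\ge1$ and $n/T=\Omega\big((k^2/(T\kappa^4))^{1/3}\big)$. Also $M\ge\kappa$ and $n\le(dM/(96\kappa^2))^2$. We show that some profile has $\NR^\Delta_T\ge n/(50T)$.

Draw $\sigma\in\{\pm1\}^d$ uniformly. Agents $t>n$ have utility $1$ for every arm. Each agent $t\le n$ is independently of one of two equally likely kinds.
\begin{itemize}
\item An \emph{indifferent} agent has utility $e^{-S}$ for every arm, with $S$ uniform on $[0,2M]$.
\item A \emph{selective} agent draws $j\in[d]$ uniformly, and draws $S$ from the symmetric triangular density $f$ on $[0,M]$. She has utility $e^{-S}$ for arm $(j,\sigma_j)$ and $e^{-S}/k$ for all other arms.
\end{itemize}

\paragraph{The signs stay hidden.}
Given $\sigma$ and $x_t$, for $t\le n$, the observation $-\ln\ip{x_t}{u_t}$ has density
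\[
y\ \mapsto\ \frac1{4M}+\frac1{2d}\sum_jf(y-h_j)\quad\text{on }[0,2M],\qquad
h_j=\ln\frac k{1+(k-1)x_t(j,\sigma_j)}\in[0,\kappa].
\]
The function $f$ is $(4/M^2)$-Lipschitz on $\mathbb R$. So flipping $\sigma_j$ multiplies this density by a factor $R$ with $|R-1|\le\tau\coloneqq8\kappa/(dM)$. Under $\sigma$, the conditional mean of $R$ is $1$.

Put $r=\log_2(4d)\le2\kappa$, so that $nr^2\tau^2\le1/36$. In particular $r\tau\le1/6$. On $[1-\tau,1+\tau]$, the second derivative of $R\mapsto R^{-r}$ is therefore at most $2r^2(1-\tau)^{-3r}\le4r^2$. Hence $R^{-r}$ has conditional mean at most $1+2r^2\tau^2$.

Fix $t\le n$. Let $Z_j$ be the product of these factors over the rounds before $t$, which is the likelihood ratio for flipping $\sigma_j$. Then $\E[Z_j^{-r}]\le e^{1/18}\le2$, and Markov's inequality gives $\prob\{Z_j<1/2\}\le1/(2d)$. So with probability at least $1/2$, all the $Z_j$ are at least $1/2$. Let $\mu_t\coloneqq\sum_jx_t(j,\sigma_j)\le1$. Since $\sigma$ is uniform, a change of measure gives
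\[
1-\E[\mu_t]\ge\E\sum_jx_t(j,-\sigma_j)=\E\sum_jZ_j\,x_t(j,\sigma_j)\ge\frac12\Big(\E[\mu_t]-\frac12\Big).
\]
Thus $\E[\mu_t]\le5/6$.

\paragraph{The resulting regret.}
Let $a_t$ be the ex ante value of agent $t$, given the profile. Let $a_t^*$ be her value for the uniform lottery on the $d$ arms $(j,\sigma_j)$. The two coincide unless she is selective. In that case, with $\theta=(k-1)/d\in[1,2]$,
\[
\frac{a_t}{a_t^*}=\frac{1+(k-1)\,\bar x_t(j,\sigma_j)}{1+\theta}\ge\frac13,\qquad\text{where }\bar x_t=\E[x_t\mid\sigma,u].
\]
The vector $\bar x_t$ depends only on earlier agents. So the ratio has mean $(1+\theta\,\E[\mu_t])/(1+\theta)\le11/12$. Consequently, $X\coloneqq\sum_t\ln(a^*_t/a_t)$ satisfies $\E[X]\ge n/24$ and $X\le2n$.

All utilities are at least $e^{-2M}$, so the algorithm's welfare $W$ is at least $1-2Mn/T=0.99$. Therefore,
\[
\OPT^\Delta-W\ge W(e^{X/T}-1)\ge\frac{WX}T\ge\frac XT-0.01\cdot\frac{2n}T.
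\]
The right-hand side has expectation at least $\big(\frac1{24}-\frac1{50}\big)\frac nT\ge\frac n{50T}$, as required. \qed

\end{document}
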